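\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dm}{d_{\min}}

\begin{document}

\title{Limits of Pseudo-Codeword Enumeration for Joint LP Decoding of Expander LDPC Codes on Precoded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

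\begin{abstract}
Kim and Pfister proposed to predict the error floor of joint linear-programming (LP) decoding by collecting the pseudo-codewords seen in a low-SNR simulation and summing their pairwise error probabilities. They left open how long the simulation must be for a long code. We answer this question asymptotically for differentially precoded intersymbol-interference channels with Gaussian noise, a class that contains the precoded dicode channel of their experiments. The code is any regular low-density parity-check (LDPC) code whose Tanner graph expands sets up to linear size by a fixed factor above half the column weight. The transmitted word is typical, and the SNR is fixed as the length $N$ grows.

First, each pseudo-codeword is output with probability $\exp(-\Omega(N))$, although the word error rate is $\exp(-o(N))$. Collecting the pseudo-codewords behind a fixed fraction of the failures therefore takes $\exp(\Theta(N))$ trials. Second, the word error rate exceeds the largest pairwise error probability by a stretched-exponential factor. For random $(l,r)$-regular coset codes with $3\le l<r$, this factor is $\exp(N^{\gamma+o(1)})$, where $\gamma=\ln(l-1)/\ln((l-1)^2(r-1))$. So no truncated union bound with polynomially many terms comes within a polynomial factor of the error rate, however its terms are chosen.
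\end{abstract}

\section{Introduction}

\subsection{Motivation and Problem Statement}

Storage systems operate at error rates that simulation cannot reach. The usual response is to list the dominant failure patterns of the decoder and add up their contributions \cite{Richardson}. Linear-programming (LP) decoding \cite{FWK} seems well suited to this approach, because its failures are the vertices of an explicit polytope.

Flanagan \cite{Flanagan} and Kim and Pfister \cite{KP} extended LP decoding to the joint decoding of a code and a finite-state channel. Kim and Pfister showed that a joint-decoding pseudo-codeword (JD-PCW) beats the transmitted word with probability $Q(d_{gen}/2\sigma)$, where $d_{gen}$ is a generalized Euclidean distance. They record the errors made at low SNR, discard repetitions, and sum these probabilities to predict the word error rate (WER) at high SNR. They tested this truncated union bound on the precoded dicode channel (pDIC) with $(3,5)$-regular codes of lengths 155 and 455. In \cite[Sec.~IV]{KP}, they ask whether the enumeration is feasible and effective for long codes, and leave open the number of trials it needs.

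The closest earlier work that we know is that of Lifshitz and Be'ery \cite{LB} on the memoryless Gaussian channel. For the extended Golay code, they found numerically that the sum over minimum-weight pseudo-codewords is too optimistic, while longer sums exceed one. Gidon and Be'ery \cite{GB} tightened the full union bound, and Chertkov and Stepanov \cite{CS} search directly for the nearest pseudo-codewords. These works do not bound the length of the list that a long code requires.

We prove such bounds for differentially precoded intersymbol-interference (ISI) channels, regular expander codes, typical transmitted words, and any fixed SNR.
\begin{itemize}
\item Every JD-PCW is output with exponentially small probability (Theorem~\ref{thm:single}). The number of trials needed to see the JD-PCWs that account for a fixed fraction of the failures is $\exp(\Theta(N))$ (Corollary~\ref{cor:cover}).
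\item The WER exceeds the largest term of the union bound by a stretched-exponential factor (Theorem~\ref{thm:gap}). The exponent is exact for random codes (Corollary~\ref{cor:random}). This limits every method of choosing the list, including one that finds the nearest JD-PCWs exactly.
\item The expected prediction is essentially proportional to the number of trials over an exponentially long range (Theorem~\ref{thm:estimate}).
\end{itemize}

The three results have one cause. Behind a precoder, input errors start and end error events, so a JD-PCW must pair them up. A good code forces $\Omega(N)$ positions to be in error. Nearby pairs can exchange partners without affecting any code constraint, and the decoder makes each exchange according to the local noise. A fixed JD-PCW almost never has all of these choices right, and its pairwise error probability omits the gain from making them.

Our statements are asymptotic in $N$ and their constants are small, so they do not conflict with the short-length experiments in \cite{KP}. They do not cover channels without a precoder.

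\subsection{Notation}

Let $\I=\{1,\ldots,N\}$ and $[i,j)=\{i,\ldots,j-1\}$. For $S\subseteq\I$, we write $1_S$ for its indicator, $\mathcal{N}(S)$ for the set of adjacent parity checks, and $\bff(S)=\sum_{i\in S}f_i$. The Euclidean norm is $\|\cdot\|$, and $Q$ is the standard Gaussian tail function.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the channel taps, on the parameters $l,r,\alpha_0,\kappa,W$ defined below, and on any noise levels and exponents fixed in the statement at hand. They do not depend on $N$, the particular code, the transmitted word, or the JD-PCW. Every statement is for $N$ sufficiently large in terms of the same parameters.

\subsection{Background: Precoded Channels and Joint LP Decoding}

\begin{defn}\label{def:channel}
A \emph{precoded ISI channel} has real taps $h_0,\ldots,h_\nu$, with $\nu\ge0$ and $h_0h_\nu\ne0$. On input $\bx\in\{0,1\}^N$, it forms $s_i=s_{i-1}\oplus x_i$, with $s_i=0$ for $i\le0$, and outputs
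\[
y_t=\sum_{k=0}^{\nu}h_ks_{t-k}+v_t,\qquad t\in\I,
\]
where the $v_t$ are i.i.d.\ Gaussian with mean $0$ and variance $\sigma^2$. The pDIC has taps $(1,-1)$. We put $A=\sum_k|h_k|$, and let $\Delta$ be the least nonzero value of $|\sum_kh_kz_k|$ over $z_k\in\{0,\pm1\}$.
\end{defn}

\begin{defn}\label{def:expander}
Let the parity-check matrix $H$ have column weight $l$ and row weight $r$, where $3\le l<r$. It is an $(\alpha_0,\kappa)$-\emph{expander} if $|\mathcal{N}(S)|\ge\kappa|S|$ whenever $|S|\le\alpha_0N$. We always take $\alpha_0>0$ and $l/2<\kappa<l-1$.
\end{defn}

For every $\kappa<l-1$, there is an $\alpha_0>0$ such that a random $(l,r)$-regular Tanner graph has this expansion with probability $1-o(1)$ \cite[Thm.~8.7]{RU}. Excluding double edges and four-cycles conditions on an event of probability bounded away from zero, so it preserves this conclusion.

The relaxed polytope $\mathcal{P}(H)$ consists of the $\bff\in[0,1]^N$ with
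\[
\sum_{i\in S}(1-f_i)+\sum_{i\in L\setminus S}f_i\ge1
\]
for every check $L$ and every $S\subseteq L$ of odd size. It contains $\mathbf{0}$ and the cube $[\frac13,\frac23]^N$. The constraints with $|S|=1$ read
\begin{equation}\label{eq:cone}
f_i\le\bff(L\setminus\{i\}),\qquad i\in L.
\end{equation}
If a nonnegative vector satisfies \eqref{eq:cone}, then its small positive multiples lie in $\mathcal{P}(H)$.

We describe the joint LP decoder relative to the transmitted word $\bx$, whose precoded bits are $s_i$. Put $\chi_i=1-2s_i$. A trellis path is identified with the set $U\subseteq\I$ of positions where its precoded bits differ from the transmitted ones. Its input differs from $\bx$ on
\[
\partial U=\{i\in\I:1_U(i)\ne1_U(i-1)\},
\]
and its noiseless output differs by the vector $\be^U$, where
\[
e^U_t=\sum_{k=0}^{\nu}h_k\chi_{t-k}1_U(t-k).
\]
Each nonzero entry of $\be^U$ has magnitude in $[\Delta,A]$. We abbreviate $\be^{\I}$ to $\bar{\be}$.

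A unit flow $\bg$ on the trellis is a mixture of paths, so it can be represented by a random set $U$. The quantities
\begin{align*}
f_i&=\Pr(i\in\partial U), & u_i&=\Pr(i\in U),\\
\bd&=\Ex\,\be^U, & \En&=\Ex\|\be^U\|^2
\end{align*}
are affine functions of $\bg$. They vanish at the transmitted path $\bg_0$, while $\bff$, $\bd$ and $\En$ are nonzero at every other flow.

\begin{defn}
A unit flow is \emph{feasible} if $\bff\in\mathcal{P}(H)$. The \emph{joint LP decoder} returns a vertex of the feasible polytope that minimizes
\[
J_{\bv}(\bg)=\En(\bg)-2\langle\bv,\bd(\bg)\rangle,
\]
with ties broken by a fixed rule. A \emph{competitor} is a vertex other than $\bg_0$, that is, a JD-PCW or an incorrect codeword. The WER $P_w(\sigma)$ is the probability that a competitor is returned.
\end{defn}

The cost $J_{\bv}$ is the squared-distance cost of \cite{KP} minus that of $\bg_0$. If $\bx$ is a codeword, reflecting the coordinates in its support preserves $\mathcal{P}(H)$, so this is the decoder of \cite{KP} with known initial state. For other $\bx$, it is the same decoder for the coset that contains $\bx$.

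In this notation, the generalized distance of \cite{KP} is $d_{gen}=\En/\|\bd\|$, and $\Pr(J_{\bv}(\bg)\le0)=Q(d_{gen}/2\sigma)$. Let $\dm$ be the least $d_{gen}$ of a competitor. The triangle inequality gives $d_{gen}\ge\dm$ for every feasible $\bg\ne\bg_0$. Also, $P_w(\sigma)\ge Q(\dm/2\sigma)$.

We use two elementary Gaussian facts. For a measurable set $\mathcal{F}$, a unit vector $\bn$ and $t\ge0$, the Neyman--Pearson lemma gives
\begin{multline}\label{eq:shift}
\Pr(\bv+t\bn\in\mathcal{F})\ge Q(z)\\
\Longrightarrow\quad\Pr(\bv\in\mathcal{F})\ge Q(z+t/\sigma).
\end{multline}
Shifting the variable of integration gives
\begin{equation}\label{eq:Qratio}
Q(a-b)\ge\exp(ab/2)\,Q(a),\qquad0\le b\le a.
\end{equation}

\subsection{Outline of the Paper}

Section~\ref{sec:pcw} shows that the noise almost always allows a given JD-PCW to be improved. Section~\ref{sec:wer} applies this to the nearest JD-PCW and bounds the WER. Section~\ref{sec:predict} treats prediction from simulations, and Section~\ref{sec:concl} concludes. Supporting results are proved in the Appendix.

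\section{Pseudo-Codewords of Precoded Channels}\label{sec:pcw}

\subsection{Expansion and Typical Words}

Expansion was first applied to LP decoding in \cite{FMSSW}. We need it to spread the input errors over the block. Define $\lambda=\kappa/(l-\kappa)>1$ and
\[
\eta=\frac{\ln\lambda}{\ln(\lambda(r-1))},\qquad
\beta=\frac{\ln(l-1)}{\ln((l-1)(r-1))}.
\]
Then $0<\eta<\beta<\frac12$, and $\eta\to\beta$ as $\kappa\to l-1$. Also put
\[
B=\lambda(1+1/\alpha_0),\qquad\alpha=(2B)^{-1/\eta},\qquad\delta=\alpha/16.
\]

\begin{lem}\label{lem:spread}
Let $H$ be an $(\alpha_0,\kappa)$-expander and let $\bff\in\mathcal{P}(H)$ be nonzero. For every $S\subseteq\I$,
\begin{equation}\label{eq:spread}
\bff(S)\le B(|S|/N)^{\eta}\|\bff\|_1.
\end{equation}
In particular, at least $\alpha N$ positions have $f_i\ge\|\bff\|_1/(2N)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:spread}.
\end{IEEEproof}

Performance depends on the transmitted word, because some words allow long error events with almost no energy. The next definition excludes them.

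\begin{defn}\label{def:typical}
Divide $\I$ into consecutive blocks of length $W$, leaving fewer than $W$ positions at the end. A block $I$ is \emph{visible} if $\be^U$ is nonzero somewhere on $I$ for every $U$ that meets $I$. The word $\bx$ is $W$-\emph{typical} if, in every interval of length at least $\ln^2N$, at most a fraction $\delta$ of the positions lie outside visible blocks.
\end{defn}

On the pDIC, a block is visible as soon as $\bx$ has a one in it. For a typical word, every interval of length $K\ge\ln^2N$ contains at least $K/(2W)$ whole visible blocks. Each visible block $I$ satisfies
\begin{equation}\label{eq:visible}
\max_{t\in I}|\bar e_t|\ge\Delta,\qquad
\Ex\sum_{t\in I}(e^U_t)^2\ge\Delta^2\max_{i\in I}u_i.
\end{equation}

\begin{lem}\label{lem:typical}
There is a $W$, depending only on $\nu$ and $\delta$, such that a uniformly random word is $W$-typical with probability at least $1-\exp(-c\ln^2N)$. The same holds for a uniformly random word of any given weight within $\sqrt{N\ln N}$ of $N/2$.
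\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:typical}.
\end{IEEEproof}

The first case covers random cosets, as used in \cite{KMM}. The second covers a codeword of about half weight, as used in \cite{KP}, when the columns of $H$ are in random order.

\emph{For the rest of the paper, the channel is a precoded ISI channel, $H$ is an $(\alpha_0,\kappa)$-expander, and $\bx$ is $W$-typical.}

\subsection{Local Improvement of a Pseudo-Codeword}

A \emph{run} of $U$ is a maximal interval $[i,j)\subseteq U$. We call $i$ and $j$ its endpoints. Different runs of $U$ have different endpoints, and $\partial U$ is the set of all endpoints other than $N+1$. A flow is thus a fractional pairing of its input errors. This view of an accumulator goes back to the LP analysis of repeat-accumulate codes by Feldman and Karger \cite{FK}.

\begin{example}
On the pDIC, take $i<j<i'<j'$ inside a stretch where the transmitted precoded bits are zero. The runs $[i,j)$ and $[i',j')$ give output differences $(+,-,+,-)$ at these four times. The runs $[i,j')$ and $[j,i')$, placed on two different paths, give $(+,+,-,-)$. Both choices have the same input errors and the same energy. The sign of $v_j-v_{i'}$ decides which is cheaper.
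\end{example}

A flow with many short runs admits $\Omega(N)$ such exchanges. A flow with many long runs need not admit any, but then it wastes energy. These two cases give the main lemma.

\begin{lem}\label{lem:improve}
Fix $\sigma>0$ and a feasible $\bg\ne\bg_0$, and write $\bff=\bff(\bg)$. With probability at least $1-\exp(-cN)$ over $\bv$, there is a feasible $\bg'$ such that
\begin{align}
J_{\bv}(\bg')&\le J_{\bv}(\bg)-c\|\bff\|_1,\label{eq:gain}\\
\|\bd(\bg')-\bd(\bg)\|_\infty&\le C\|\bff\|_1/N.\label{eq:small}
\end{align}
\end{lem}

\begin{IEEEproof}
Put $\tau=\|\bff\|_1/(2N)\le\frac12$. Choose a constant integer $D>\nu$ so large that
\[
\Gamma\triangleq\frac{\Delta^2(D/2-\nu-2W)}{W}-2\nu A^2\ge\frac{48(A^2+2)}{\alpha}.
\]
A run is \emph{long} if it has more than $D$ elements, and \emph{short} otherwise. Represent $\bg$ by a random set $U$. By Lemma~\ref{lem:spread}, at least $\alpha N$ positions are endpoints with probability at least $\tau$. So one of the following cases holds.

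\emph{Case 1: at least $\alpha N/2$ positions are endpoints of a long run with probability at least $\tau/2$.}

Then at least $\alpha N/4$ positions are left endpoints of a long run with probability at least $\tau/4$, or the same is true of right endpoints. We treat left endpoints. For right endpoints, use $[i-D,i)$ in place of $[i,i+D)$.

Discard each such $i$ for which more than half of $[i,i+D)$ lies outside visible blocks. Double counting shows that at most $2\delta N$ positions are discarded. The remaining set $F$ has $|F|\ge\alpha N/8$.

Now edit $U$ at random. When a long run starts at $i\in F$, remove $[i,i+D)$ from it, with the conditional probability that makes the overall probability of this removal exactly $\tau/6$. The removal moves one endpoint by $D$ places. Each $f_i$ can lose $\tau/6$ once and gain $\tau/6$ once, so the edited flow $\tilde{\bg}$ satisfies
\[
\|\bff(\tilde{\bg})-\bff\|_\infty\le\tau/6,\qquad
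\|\bd(\tilde{\bg})-\bd(\bg)\|_\infty\le AD\tau/6.
\]

Perform the removals one at a time. Removing $[i,i+D)$ changes the output difference from $\bar e_t$ to $0$ for $t\in[i+\nu,i+D)$, and affects at most $2\nu$ other times. The interval $[i+\nu,i+D)$ contains at least $(D/2-\nu-2W)/W$ visible blocks. By \eqref{eq:visible}, each removal lowers the energy by at least $\Gamma$. Hence
\[
\En(\tilde{\bg})\le\En(\bg)-\frac{\tau\Gamma|F|}{6}\le\En(\bg)-(A^2+2)\tau N.
\]

The flow $\tilde{\bg}$ may violate the code constraints. Let $\bg_u$ be the uniform mixture of all paths, for which every $f_i$ equals $\frac12$ and $\En\le A^2N$. Put $\bg'=(1-\tau)\tilde{\bg}+\tau\bg_u$. Then
\[
\bff(\bg')=(1-\tau)\bff+\tau\Big[\tfrac12\mathbf{1}+\tfrac{1-\tau}{\tau}\big(\bff(\tilde{\bg})-\bff\big)\Big].
\]
The bracket lies in $[\frac13,\frac23]^N$, so $\bg'$ is feasible. It satisfies \eqref{eq:small}, and $\En(\bg')\le\En(\bg)-2\tau N$.

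The flow $\bg'$ does not depend on $\bv$. So $2\langle\bv,\bd(\bg')-\bd(\bg)\rangle$ is a centered Gaussian of variance at most $C\tau^2N$. Its magnitude is below $\tau N$ with probability at least $1-\exp(-cN)$, which gives \eqref{eq:gain}.

\emph{Case 2: at least $\alpha N/2$ positions are endpoints of a short run with probability at least $\tau/2$.}

Put $\epsilon=\tau/(8D)$. Call an interval of at most $D$ elements \emph{heavy} if it is a run of $U$ with probability at least $2\epsilon$. A position is an endpoint of at most $2D$ intervals of this size, so each of the positions above is an endpoint of a heavy interval. The heavy intervals therefore have at least $\alpha N/(2D+2)$ different left endpoints.

Greedily select $\Omega(N)$ heavy intervals whose left endpoints are more than $D+\nu$ apart. Pair the first with the second, the third with the fourth, and so on. A pair $[i,j),[i',j')$ has $i<j<i'<j'$, and the windows $[i,j'+\nu)\cap\I$ of different pairs are disjoint. The total length of the windows is at most $N$. We can thus keep $m\ge cN$ pairs whose windows have length at most a constant $K$. Denote them by $[i_k,j_k),[i_k',j_k')$ for $k=1,\ldots,m$.

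For $Z\subseteq\{1,\ldots,m\}$, define a flow $\bg_Z$ by the following experiment.
\begin{itemize}
\item With probability $\epsilon$, output $\bigcup_{k\in Z}[i_k,j_k')$.
\item With probability $\epsilon$, output $\bigcup_{k\in Z}[j_k,i_k')$.
\item Otherwise, draw $U$ and output it after the following edits. For each $k\in Z$, delete $[i_k,j_k)$ at random when it is a run of $U$, so that the overall probability of this deletion is $\epsilon$. Do the same for $[i_k',j_k')$.
\end{itemize}
The deletions are possible because $(1-2\epsilon)2\epsilon\ge\epsilon$. Each of the four endpoints of a chosen pair loses $\epsilon$ through a deletion and regains $\epsilon$ from one of the two new sets. Hence $\bff(\bg_Z)=(1-2\epsilon)\bff$, and $\bg_Z$ is feasible.

For each pair,
\[
1_{[i,j')}+1_{[j,i')}-1_{[i,j)}-1_{[i',j')}=2\cdot1_{[j,i')}.
\]
Since $\be^U$ is linear in $1_U$, it follows that
\[
\bd(\bg_Z)=(1-2\epsilon)\bd(\bg)+2\epsilon\sum_{k\in Z}\be^{[j_k,i_k')}.
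\]
The summands are supported in disjoint windows, so \eqref{eq:small} holds for every $Z$. Each deleted or inserted interval raises the energy of a path by at most $A^2K$, so $\En(\bg_Z)\le\En(\bg)+4\epsilon A^2K|Z|$. With $Y_k=\langle\bv,\be^{[j_k,i_k')}\rangle$, we obtain
\begin{equation}\label{eq:exchange}
\frac{J_{\bv}(\bg_Z)-J_{\bv}(\bg)}{4\epsilon}\le\langle\bv,\bd(\bg)\rangle-\sum_{k\in Z}(Y_k-A^2K).
\end{equation}

The $Y_k$ are independent centered Gaussians. Their variances are at least $\sigma^2h_0^2$, because $\be^{[j_k,i_k')}$ equals $\pm h_0$ at time $j_k$. Take $Z=\{k:Y_k\ge A^2K+1\}$. Each $k$ belongs to $Z$ with probability at least
\[
p=Q\!\left(\frac{A^2K+1}{\sigma|h_0|}\right).
\]
By the Chernoff bound, $|Z|\ge mp/2$ except with probability $\exp(-mp/8)$. Since $\|\bd(\bg)\|^2\le A^2N$, we also have $\langle\bv,\bd(\bg)\rangle\le mp/4$ except with probability $\exp(-cN)$. When both hold, \eqref{eq:exchange} shows that $\bg'=\bg_Z$ lowers the cost by at least $\epsilon mp\ge c\tau N$. This is \eqref{eq:gain}.
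\end{IEEEproof}

\subsection{The Probability of One Pseudo-Codeword}

Let $\pi_\sigma(\bg)$ be the probability that the decoder returns $\bg$.

\begin{thm}\label{thm:single}
For a precoded ISI channel, an expander $H$, a typical word and any fixed $\sigma>0$, every competitor $\bg$ has
\[
\pi_\sigma(\bg)\le\exp(-cN).
\]
\end{thm}
\begin{IEEEproof}
Whenever \eqref{eq:gain} holds for a feasible $\bg'$, the flow $\bg$ is not a minimizer.
\end{IEEEproof}

\begin{rem}
A minimizer has the least energy among the feasible flows with the same $\bd$. So the bound also holds if outputs are identified whenever their signal-space projections agree. We make no such claim for the symbol-wise projection $\bff$, which is the same for all the flows $\bg_Z$.
\end{rem}

\section{The WER and the Largest Pairwise Term}\label{sec:wer}

Lemma~\ref{lem:improve} gives a gain proportional to $\|\bff\|_1$. We now compare this gain with the distance of the nearest JD-PCW. The relevant exponents are
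\[
\gamma_-=\frac{\eta}{1+\beta},\qquad\gamma_+=\frac{\beta}{1+\beta}<\frac13.
\]

\subsection{The Nearest Pseudo-Codeword}

Koetter and Vontobel \cite{VK} used their canonical completion to construct pseudo-codewords of sublinear weight for memoryless channels. A weighted form of that construction gives the first lemma below.

\begin{lem}\label{lem:near}
For every fixed $\gamma>\gamma_+$, we have $\dm^2\le N^{\gamma}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:near}.
\end{IEEEproof}

In particular, $P_w(\sigma)\ge\exp(-\sqrt N)$. By Theorem~\ref{thm:single}, even the nearest JD-PCW is the output on only an exponentially small fraction of the occasions on which it beats the transmitted word.

\begin{lem}\label{lem:mass}
Every feasible flow satisfies
\begin{equation}\label{eq:energy}
\|\bff\|_1\le4W\En/\Delta^2.
\end{equation}
For every fixed $\gamma<\gamma_-$, a competitor with $d_{gen}=\dm$ also satisfies
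\begin{equation}\label{eq:mass}
\dm\|\bff\|_1/\|\bd\|\ge N^{\gamma}.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:mass}.
\end{IEEEproof}

\subsection{A Lower Bound on the WER}

\begin{thm}\label{thm:gap}
Consider a precoded ISI channel, an expander $H$ and a typical word. For any fixed $\sigma>0$, $0<\gamma<\gamma_-$ and $\gamma'>\gamma_+$,
\[
\exp(N^{\gamma})\le\frac{P_w(\sigma)}{Q(\dm/2\sigma)}\le\exp(N^{\gamma'}).
\]
\end{thm}

\begin{IEEEproof}
The upper bound follows from $P_w\le1$ and Lemma~\ref{lem:near}.

For the lower bound, let $\bg$ be a competitor with $d_{gen}=\dm$, and let $\bff,\bd,\En$ refer to $\bg$. Let $c_1$ be the constant in \eqref{eq:gain}. Put
\[
\bn=\frac{\bd}{\|\bd\|},\qquad\xi=\frac{c_0\|\bff\|_1}{\|\bd\|},\qquad t=\frac{\dm}{2}-\xi,
\]
where $c_0=\min\{c_1/4,\Delta^2/(8W)\}$. By \eqref{eq:energy}, $t\ge0$. Note that $2t\|\bd\|=\En-2c_0\|\bff\|_1$.

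With probability at least $\frac12-\exp(-cN)$, we have $\langle\bv,\bd\rangle\ge0$ and Lemma~\ref{lem:improve} supplies a flow $\bg'$. In that event, \eqref{eq:gain} and \eqref{eq:small} give
\begin{align*}
J_{\bv+t\bn}(\bg')&=J_{\bv}(\bg')-2t\|\bd\|-2t\langle\bn,\bd(\bg')-\bd\rangle\\
&\le\En-c_1\|\bff\|_1-2t\|\bd\|+\frac{C\dm\|\bff\|_1}{\sqrt N}\\
&=-\Big(c_1-2c_0-\frac{C\dm}{\sqrt N}\Big)\|\bff\|_1.
\end{align*}
This is negative, because $\dm=o(\sqrt N)$ by Lemma~\ref{lem:near}. So the decoder fails on the noise $\bv+t\bn$ with probability at least $Q(z)$, where $0\le z\le C\exp(-cN)$.

By \eqref{eq:mass}, $\xi\ge c/\sqrt N$, so $z\le\xi/(2\sigma)$. Applying \eqref{eq:shift} and then \eqref{eq:Qratio} yields
\[
P_w(\sigma)\ge Q\Big(\frac{\dm-\xi}{2\sigma}\Big)\ge\exp\Big(\frac{\dm\xi}{8\sigma^2}\Big)Q\Big(\frac{\dm}{2\sigma}\Big).
\]
Finally, \eqref{eq:mass} with an exponent between $\gamma$ and $\gamma_-$ shows that $\dm\xi/(8\sigma^2)\ge N^{\gamma}$.
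\end{IEEEproof}

For random codes, the two exponents meet.

\begin{cor}\label{cor:random}
Fix a precoded ISI channel, $\sigma>0$ and $3\le l<r$. Let $H$ be a random $(l,r)$-regular matrix and let $\bx$ be a uniformly random word. Then, in probability,
\[
\frac{1}{\ln N}\ln\ln\frac{P_w(\sigma)}{Q(\dm/2\sigma)}\longrightarrow\frac{\ln(l-1)}{\ln((l-1)^2(r-1))}.
\]
For $(l,r)=(3,5)$, the limit is $\frac14$.
\end{cor}
\begin{IEEEproof}
The stated limit equals $\gamma_+$, and $\gamma_-\to\gamma_+$ as $\kappa\to l-1$. For each fixed $\kappa$, suitable choices of $\alpha_0$ and $W$ make the hypotheses of Theorem~\ref{thm:gap} hold with probability $1-o(1)$.
\end{IEEEproof}

\subsection{An Upper Bound on the WER}

Theorem~\ref{thm:gap} would say little if the WER were close to one at every fixed SNR. The next result rules this out. It also gives a valid way to extrapolate from one simulated point, provided a lower bound on $\dm$ is known. The use of Gaussian isoperimetry follows Tillich and Z\'emor \cite{TZ}.

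\begin{prop}\label{prop:upper}
There is a $\sigma_0>0$, independent of $N$, with $P_w(\sigma_0)\le\frac14$. Moreover, for all $0<\sigma<\sigma_1$,
\[
P_w(\sigma)\le Q\Big(Q^{-1}(P_w(\sigma_1))+\frac{\dm}{2}\Big(\frac1\sigma-\frac1{\sigma_1}\Big)\Big).
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Together, \eqref{eq:energy} and \eqref{eq:mass} show that $\dm^2\ge cN^{\gamma}$ for $\gamma<\gamma_-$. So for fixed $\sigma<\sigma_0$, the WER vanishes faster than any power of $N$, and Theorem~\ref{thm:gap} applies to error rates that cannot be simulated in polynomial time.

\section{Error Rate Prediction from Simulations}\label{sec:predict}

Fix a simulation noise level $\sigma_s$ and a target level $\sigma\le\sigma_s$. Let $\mathcal{L}_T$ be the set of distinct competitors returned in $T$ independent trials at $\sigma_s$, with the same transmitted word in each trial. The prediction of \cite{KP} is
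\[
\hat P_T=\sum_{\bg\in\mathcal{L}_T}Q\Big(\frac{d_{gen}(\bg)}{2\sigma}\Big).
\]
The fraction of the failures at the target SNR whose output is in the list is
\[
\rho_T=\frac{1}{P_w(\sigma)}\sum_{\bg\in\mathcal{L}_T}\pi_\sigma(\bg).
\]

\begin{cor}\label{cor:cover}
For a precoded ISI channel, an expander $H$ and a typical word, $T\le\exp(cN)$ implies $\rho_T\le\exp(-cN)$, while $T\ge\exp(CN)$ implies $\Ex\rho_T\ge1-\exp(-N)$.
\end{cor}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:single} and $P_w(\sigma)\ge\exp(-\sqrt N)$. It holds for any list of at most $T$ competitors.

For the second claim, the feasible polytope is defined by $O(N)$ constraints, so it has at most $\exp(CN)$ vertices. Comparing the Gaussian densities gives $\pi_\sigma\le(\sigma_s/\sigma)^N\pi_{\sigma_s}$. Since $a(1-a)^T\le1/T$ on $[0,1]$,
\[
\sum_{\bg}\pi_\sigma(\bg)(1-\pi_{\sigma_s}(\bg))^T\le\frac{(\sigma_s/\sigma)^N\exp(CN)}{T},
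\]
where the sum is over competitors. The left side equals $P_w(\sigma)(1-\Ex\rho_T)$.
\end{IEEEproof}

A list that misses most outputs might still give the right sum. The last theorem describes how the sum depends on $T$.

\begin{thm}\label{thm:estimate}
Consider a precoded ISI channel, an expander $H$ and a typical word. Fix $0<\gamma<\gamma_-$ and $\gamma'>\gamma_+$.
\begin{enumerate}
\item If $T\le\exp(N^{\gamma})$, then $\hat P_T\le\exp(-N^{\gamma})P_w(\sigma)$. The same is true of the sum over any list of at most $T$ competitors.
\item If $1\le T\le\exp(cN)$, then
\[
1-\exp(-cN)\le\frac{\Ex\hat P_T}{T\,\Ex\hat P_1}\le1.
\]
\item Suppose also that $P_w(\sigma_1)\le\frac14$ for some fixed $\sigma_1>\sigma_s$. If $T\ge\exp(N^{\gamma'})$, then $\hat P_T>1$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For the first claim, the sum is at most $TQ(\dm/2\sigma)$. Apply Theorem~\ref{thm:gap} with an exponent between $\gamma$ and $\gamma_-$.

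For the second claim, a competitor with $\pi=\pi_{\sigma_s}(\bg)$ enters the list with probability $1-(1-\pi)^T$. This lies between $T\pi(1-T\pi)$ and $T\pi$. Apply Theorem~\ref{thm:single} and sum over the competitors.

For the third claim, $\hat P_T$ is nondecreasing in $T$, so we may take $\gamma'<1$ and $T=\lceil\exp(N^{\gamma'})\rceil$. Let $\bn$ be as in the proof of Theorem~\ref{thm:gap}, put $\theta=\sigma_s/\sigma_1<1$, and draw $\bv$ at level $\sigma_s$. With probability at least $\frac14>Q(1)$, we have $\langle\bv,\bn\rangle\ge0$ and the decoder succeeds on $\bv/\theta$.

In that event, the nearest competitor has negative cost under the noise $\bv+\dm\bn$. Success on $\bv/\theta$ implies $2\langle\bv,\bd\rangle\le\theta\En$ for every feasible flow. So the output $\bg$ on $\bv+\dm\bn$ satisfies
\[
0>J_{\bv+\dm\bn}(\bg)\ge(1-\theta)\En(\bg)-2\dm\|\bd(\bg)\|,
\]
which gives $d_{gen}(\bg)\le2\dm/(1-\theta)$.

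By \eqref{eq:shift}, a trial returns a competitor this close with probability at least $Q(1+\dm/\sigma_s)\ge\exp(-C\dm^2)$. Each such competitor contributes at least $\exp(-C\dm^2)$ to $\hat P_T$. By Theorem~\ref{thm:single}, the probability that any competitor is returned twice is at most $T^2\exp(-cN)=o(1)$. Lemma~\ref{lem:near} gives $\dm^2=o(N^{\gamma'})$. The Chernoff bound therefore shows that, with probability $1-o(1)$,
\[
\hat P_T\ge\tfrac12T\exp(-2C\dm^2)>1.
\]
\end{IEEEproof}

\begin{rem}
By Proposition~\ref{prop:upper}, the extra hypothesis of the third claim holds whenever $\sigma_s<\sigma_0$. For random codes and such $\sigma_s$, the prediction passes the true WER at $T=\exp(N^{\gamma_++o(1)})$. At that point, doubling $T$ still doubles the expected prediction, and the list contains the outputs of an exponentially small fraction of the failures.
\end{rem}

\section{Conclusions}\label{sec:concl}

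For expander LDPC codes and typical words on precoded ISI channels at fixed SNR, the failures of the joint LP decoder are spread over exponentially many JD-PCWs. Enumerating them takes $\exp(\Theta(N))$ trials. A truncated union bound needs a stretched-exponential number of terms to reach the WER, and we have determined the exponent for random regular codes. The proofs suggest that a better estimate should optimize the pairing of the input errors for each noise realization, as the decoder does.

Without a precoder, $\bd$ is determined by $\bff$ and the exchange in Lemma~\ref{lem:improve} is unavailable. We do not know whether Theorems~\ref{thm:single} and~\ref{thm:gap} have analogues there. We also have not determined the block length at which the effect becomes important in practice.

\appendix[Proof Details]

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

The proof separates the largest entry of each check from the others, as in the analysis of expander matrices in \cite{BGIKS}. Put $S_z=\{i:f_i>z\}$ and
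\[
M(\theta)=\sum_i(f_i-\theta)_+=\int_\theta^\infty|S_z|\,dz.
\]
For $z\ge\theta_0\triangleq\|\bff\|_1/(\alpha_0N)$, the set $S_z$ has at most $\alpha_0N$ elements, so it expands.

Let $\theta\ge\theta_0$, and let $i$ be a position of the largest entry in a check $L$. By \eqref{eq:cone},
\[
(f_i-(r-1)\theta)_+\le\sum_{i'\in L\setminus\{i\}}(f_{i'}-\theta)_+.
\]
Summing over the checks gives
\[
\int_{(r-1)\theta}^\infty|\mathcal{N}(S_z)|\,dz\le\int_\theta^\infty\big(l|S_z|-|\mathcal{N}(S_z)|\big)\,dz.
\]
Expansion now yields $\kappa M((r-1)\theta)\le(l-\kappa)M(\theta)$. Hence $M(\theta_0(r-1)^k)\le\lambda^{-k}\|\bff\|_1$ for all integers $k\ge0$.

For nonempty $S$, take the largest $k$ with $(\lambda(r-1))^k\le N/|S|$, and put $\theta=\theta_0(r-1)^k$. Then
\[
\bff(S)\le|S|\theta+M(\theta)\le(1+1/\alpha_0)\lambda^{-k}\|\bff\|_1.
\]
Since $\lambda^{-k}\le\lambda(|S|/N)^\eta$, this proves \eqref{eq:spread}. The positions with $f_i\ge\|\bff\|_1/(2N)$ carry at least half of $\|\bff\|_1$, so there are at least $\alpha N$ of them.

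\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

If $\nu=0$, every block is visible. Let $\nu\ge1$, and suppose that a block $I$ is not visible. Then some sequence $z_i=\chi_i1_U(i)$ is nonzero on $I$ and satisfies $\sum_kh_kz_{t-k}=0$ for all $t\in I$.

The values on $I$ are determined by the $\nu$ preceding values, so they form one of at most $3^\nu$ fixed patterns. Since $h_0h_\nu\ne0$, the recurrence can be solved in both directions. A nonzero pattern therefore has no $\nu$ consecutive zeros, and it prescribes at least $\lfloor W/\nu\rfloor$ of the signs $\chi_i$ in $I$.

For uniform $\bx$, the signs are i.i.d.\ and uniform. The events that a block matches some nonzero pattern are independent across blocks, and each has probability at most $3^\nu2^{-\lfloor W/\nu\rfloor}$. Choose $W$ to make this at most $\delta/4$. Hoeffding's inequality and a union bound over at most $N^2$ intervals prove the first claim. Each weight in the second claim has probability at least $N^{-C}$, so conditioning on it changes the bound by only a polynomial factor.

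\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}

Choose $\beta'\in(\beta,1)$ with $\beta'/(1+\beta')<\gamma$, and put $q=1/(1-\beta')$. Then $(l-1)(r-1)^{1-q}<1$. Choose a constant integer $k\ge2$ such that
\[
\zeta\triangleq(l-1)(r-1)^{1-q}+4k^{1-q}<1.
\]
Divide $\I$ into consecutive \emph{segments} of length $k+1$, with the last one absorbing the remainder. Let $n$ be the least multiple of $k+1$ that is at least $N^{\beta'/(1+\beta')}$.

We first construct the input errors. A walk may step to another position of the same check, with weight $1/(r-1)$, or to another position of the same segment, with weight $1/k$. The weight of a walk is the product of the weights of its steps. Let $\phi_i$ be the largest weight of a walk from $\{1,\ldots,3n\}$ to $i$, or zero if there is none. Then $\phi_i=1$ for $i\le3n$. In every check and every segment, each entry of $\phi$ is at most the sum of the others.

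A walk of largest weight never uses the same check in two consecutive steps. It thus has at most $(l-1)(r-1)$ choices for a check step that follows a check step, and at most twice as many for any other check step. A segment step has at most $2k$ choices. Charging the extra factor of two to the start of the walk or to the preceding segment step gives
\[
\sum_i\phi_i^q\le6n\sum_{j\ge0}\zeta^j\le Cn.
\]
By H\"older's inequality, $\|\phi\|_1\le CN^{\beta'}n^{1-\beta'}\le Cn^2$.

We next pair the errors. Give weight one to each interval $[i,i+2n)$ with $1\le i\le n$. These endpoints account for $\phi$ on $\{1,\ldots,n\}$ and on $\{2n+1,\ldots,3n\}$. On each remaining segment, write $\phi$ as a nonnegative combination of vectors $1_{\{i,j\}}$ with $i<j$, and give $[i,j)$ the corresponding weight. Such a combination exists: lay the entries out as arcs of a circle, none longer than half the circle, and match antipodal points.

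Multiply all weights by a small $\theta>0$, regard each interval as a path, and put the remaining probability on the empty set. The resulting flow has $\bff=\theta\phi$, so it is feasible. Its energy satisfies
\[
\En\le\theta A^2\big(n(2n+\nu)+(2k+\nu)\|\phi\|_1\big)\le C\theta n^2.
\]
For $n+\nu<t\le2n$, each of the $n$ intervals $[i,i+2n)$ contributes $\theta\bar e_t$ to $d_t$. The other intervals together contribute at most $\theta A(k+1)$ in magnitude. By typicality and \eqref{eq:visible}, at least $cn$ of these times have $|\bar e_t|\ge\Delta$. Hence $\|\bd\|^2\ge c\theta^2n^3$, and
\[
\dm^2\le\En^2/\|\bd\|^2\le Cn\le N^{\gamma}.
\]

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

By \eqref{eq:visible}, the sum of $u_i$ over the visible blocks is at most $W\En/\Delta^2$. At most $2\delta N+1\le\alpha N$ positions $i$ have $i$ or $i-1$ outside the visible blocks. By \eqref{eq:spread}, they carry at most half of $\|\bff\|_1$. Summing $f_i\le u_i+u_{i-1}$ over the other positions gives \eqref{eq:energy}.

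Now take a competitor with $d_{gen}=\dm$. Let $u^*=\max_iu_i$, attained at $i^*$. We have $\|\bd\|_\infty\le Au^*$. Since $|e^U_t|\le(e^U_t)^2/\Delta$, we also have $\|\bd\|_1\le\En/\Delta$. Therefore
\begin{equation}\label{eq:peak}
\frac{\En}{\|\bd\|^2}\ge\frac{\Delta}{Au^*}.
\end{equation}

Since $\gamma<\gamma_-=\eta(1-\gamma_+)$, we can choose $\gamma_1\in(\gamma_+,1)$ with $\gamma<\eta(1-\gamma_1)$. Let $I\subseteq\I$ be an interval of length $K=\lceil N^{\gamma_1}\rceil$ that contains $i^*$. We claim that $\bff(I)>u^*/2$.

Suppose not. Because $|u_i-u_{i-1}|\le f_i$, we then have $u_i\ge u^*/2$ throughout $I$. Typicality and \eqref{eq:visible} give $\En\ge K\Delta^2u^*/(4W)$. With \eqref{eq:peak}, this yields $\dm^2\ge cK$, which contradicts Lemma~\ref{lem:near} for an exponent between $\gamma_+$ and $\gamma_1$.

The claim and \eqref{eq:spread} give $u^*\le CN^{-\eta(1-\gamma_1)}\|\bff\|_1$. Using \eqref{eq:peak} once more,
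\[
\frac{\dm\|\bff\|_1}{\|\bd\|}=\frac{\En\|\bff\|_1}{\|\bd\|^2}\ge cN^{\eta(1-\gamma_1)}\ge N^{\gamma}.
\]

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

In this proof, constants do not depend on $\sigma$, and all times lie in $\I$. For $i\in\I$, define
\[
X_i=2\!\sum_{t\in[i,i+\nu)}\!v_t^2+\max_j\sum_{t\in[i+\nu,j)}\big(2v_t\bar e_t-\tfrac12\bar e_t^2\big),
\]
where the maximum includes the empty sum. The variables $\exp\big((2v_t\bar e_t-\frac12\bar e_t^2)/(4\sigma^2)\big)$ are independent and have mean one. By the maximal inequality for nonnegative martingales, the maximum above exceeds $z$ with probability at most $\exp(-z/(4\sigma^2))$. Hence $\Pr(X_i>z)\le C\exp(-cz/\sigma^2)$.

Fix $U$, and consider the term $2v_te^U_t-\frac12(e^U_t)^2$. If $1_U$ vanishes on $\{t-\nu,\ldots,t\}$, the term is zero. If $1_U$ equals one there, then $t\in[i+\nu,j)$ for a run $[i,j)$, and $e^U_t=\bar e_t$. Otherwise, $t\in[i,i+\nu)$ for some $i\in\partial U$, and the term is at most $2v_t^2$. So the sum over $t$ is at most $\sum_{i\in\partial U}X_i$.

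Averaging over $U$ and applying \eqref{eq:spread} to the level sets of $X$ gives, for every feasible flow,
\[
2\langle\bv,\bd\rangle-\tfrac12\En\le\sum_iX_if_i\le Y\|\bff\|_1,
\]
where
\[
Y=B\int_0^\infty\Big(\frac{|\{i:X_i>z\}|}{N}\Big)^{\eta}dz.
\]
Jensen's inequality gives $\Ex Y\le C\sigma^2$. By \eqref{eq:energy}, every competitor has positive cost when $Y<\Delta^2/(8W)$. Markov's inequality now gives $P_w(\sigma)\le C\sigma^2$, which proves the first claim.

For the second claim, let $\mathcal{R}$ be the set of noise vectors for which every competitor has positive cost. Up to a null set, this is the region of correct decoding. It is convex and contains the open ball of radius $\dm/2$ about the origin. Therefore
\[
\sigma^{-1}\mathcal{R}=\sigma_1^{-1}\mathcal{R}+(\sigma^{-1}-\sigma_1^{-1})\mathcal{R}
\]
contains the open $t$-neighborhood of $\sigma_1^{-1}\mathcal{R}$, where $t=(\sigma^{-1}-\sigma_1^{-1})\dm/2$. The Gaussian isoperimetric inequality \cite{Borell} states that if a set has standard Gaussian measure $1-Q(z)$, then its $t$-neighborhood has measure at least $1-Q(z+t)$. Taking $z=Q^{-1}(P_w(\sigma_1))$ completes the proof.

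\begin{thebibliography}{99}

\bibitem{Richardson} T.~Richardson, ``Error floors of LDPC codes,'' in \emph{Proc. 41st Allerton Conf. on Commun., Control, and Computing}, 2003.

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, pp.~954--972, 2005.

\bibitem{Flanagan} M.~F. Flanagan, ``A unified framework for linear-programming based communication receivers,'' arXiv:0902.0892, 2009.

\bibitem{KP} B.-H. Kim and H.~D. Pfister, ``Joint decoding of LDPC codes and finite-state channels via linear-programming,'' arXiv:1102.1480, 2011.

\bibitem{LB} A.~Lifshitz and Y.~Be'ery, ``On pseudocodewords and decision regions of linear programming decoding of HDPC codes,'' arXiv:1105.2631, 2011.

\bibitem{GB} O.~Gidon and Y.~Be'ery, ``On pseudocodewords and improved union bound of linear programming decoding of HDPC codes,'' arXiv:1203.1850, 2012.

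\bibitem{CS} M.~Chertkov and M.~Stepanov, ``Polytope of correct (linear programming) decoding and low-weight pseudo-codewords,'' arXiv:1102.3902, 2011.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, pp.~82--89, 2007.

\bibitem{KMM} A.~Kav\v{c}i\'{c}, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp.~1636--1652, 2003.

\bibitem{FK} J.~Feldman and D.~R. Karger, ``Decoding turbo-like codes via linear programming,'' in \emph{Proc. 43rd IEEE Symp. on Foundations of Computer Science}, 2002.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

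\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~2, pp.~328--331, 2004.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. 46th Allerton Conf. on Commun., Control, and Computing}, 2008.

\bibitem{Borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Invent. Math.}, vol.~30, pp.~207--216, 1975.

\end{thebibliography}

\end{document}
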